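# Node-wise Quantization for Distributed Convex Optimization with Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $K$ nodes each hold a convex function of $d$ variables and must minimize the average to accuracy $\varepsilon$ by broadcasting bits. Known high-accuracy protocols either pay a power of a condition number or send $\tilde O(Kd^2)$ bits, while lower bounds scale as $Kd\log(1/\varepsilon)$. We develop an unbiased quantization framework that assigns a separate rate to each node, following the variance-minimizing principle of layer-wise quantization. We use it in a Quantized Center of Gravity (QCG) algorithm, which minimizes any average of bounded convex functions with $\tilde O(Kd+d^2)$ bits. Neither smoothness nor strong convexity is required. At high accuracy this is optimal up to logarithmic factors for all $K\ge d$. Once $K$ exceeds $d^3$ by a logarithmic factor, the complexity is $\Theta(Kd\log(1/\varepsilon))$, the same as that of averaging $K$ vectors.

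## 1 Introduction

Communication often limits the speed of distributed training, and unbiased quantization is a standard remedy (Alistarh et al., 2017). Its guarantees usually concern one iteration, in which each node sends about $d$ bits. Tsitsiklis & Luo (1987) asked how many bits the *whole* optimization needs. For two nodes with general convex functions, they gave a cutting-plane protocol with $\tilde O(d^2)$ bits. With $K$ nodes, that protocol collects a subgradient from every node for each of its $\tilde O(d)$ cuts and costs $\tilde O(Kd^2)$ bits.

Korhonen & Alistarh (2021) identified $Kd\log(1/\varepsilon)$ as the cost of well-conditioned problems on many nodes. Their upper bound has an additional factor $\kappa\log\kappa$ for condition number $\kappa$, and they left the true dependence on $\kappa$ open. They work with point-to-point messages, but the broadcast bounds they survey carry a similar factor. For nonsmooth losses, such as the hinge loss, there is no finite $\kappa$, and the gap is between $Kd$ and $Kd^2$.

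Our starting point is the layer-wise quantization of Nguyen et al. (2025). They give heterogeneous layers different unbiased quantizers and retune these during training to minimize the total variance. Their solver also stores a past vector as a prediction of the next one. We apply these ideas to the *summands of a subgradient*. Each node stores a prediction and communicates at a rate proportional to its current prediction error. Convexity then handles the case in which the variance is still too large: the messages can be used as cutting planes instead.

In this work, we use this approach to close the gap in the broadcast model for $K\ge d$.

### 1.1 Summary of Contributions

- **Node-wise quantization.** We give a scheme that sends $O(K)+\tilde O(d)$ bits per round over all nodes, in addition to $O(\log(1/\varepsilon))$ refreshes of the stored predictions.

- **A protocol for all convex functions.** QCG uses $\tilde O(Kd+d^2)$ bits (Theorem 5.2). Up to logarithmic factors, this improves the best general bound known to us by a factor $\min\{K,d\}$. Each node evaluates $O(d\log(1/\varepsilon))$ subgradients, as in the uncompressed center-of-gravity method.

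- **Tight complexity.** A lower bound for quadratics with $\kappa=1$ matches QCG up to logarithmic factors for $K\ge d$, and up to a universal constant for larger $K$ (Corollary 5.4).

### 1.2 Related Works

Quantized first-order methods have costs polynomial in $\kappa$ (Magnússon et al., 2020; Korhonen & Alistarh, 2021). Quantized second-order methods reduce this dependence under further regularity assumptions (Alimisis et al., 2021; Islamov et al., 2021). Lower bounds for compressed stochastic oracles (Mayekar & Tyagi, 2020; Kim, 2026) concern a different model, with costs polynomial in $1/\varepsilon$.

The closest works are Vempala et al. (2020) and Ghadiri et al. (2024). The latter obtain $\tilde O(Kd+d^2)$ bits for least squares. For general nonsmooth sums in the broadcast model, they obtain $\tilde O(\sum_k d_k^2)$ bits when the $k$-th function depends on $d_k$ coordinates. This is $\tilde O(Kd^2)$ in our setting. For feasibility problems, one violated constraint already supplies a valid cut, as in the method of Clarkson (1995). For a sum, the subgradient of one node generally does not.

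We also use several established tools:

- Stored predictions appear in SVRG (Johnson & Zhang, 2013) and DIANA (Mishchenko et al., 2024), and stored minorants in MISO (Mairal, 2015).
- Sampling clients in proportion to update norms is studied by Chen et al. (2022).
- Averaging tangent planes gives accuracy certificates (Nemirovski et al., 2010).
- Continuous exponential weights on a shrinking region are used by Bubeck et al. (2017).

**Paper organization:** Section 2 gives the model. Sections 3 and 4 describe the quantizer and the algorithm. Section 5 states the guarantees, and the appendices contain all proofs.

## 2 Preliminaries

### 2.1 Common Notations

We write $\log$ for the binary logarithm, $t_+=\max\{t,0\}$, and $\|v\|_V=(v^\top Vv)^{1/2}$. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides factors polylogarithmic in $K$, $d$ and $1/\varepsilon$. Throughout, $0<\varepsilon\le1/2$ and
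$$\lambda=\log\big(2d\log(2/\varepsilon)\big).$$

### 2.2 Communication Model

**Assumption 2.1 (Convexity).** The domain $\mathcal X\subset\mathbb R^d$ is a publicly known convex body. Node $k\in[K]$ holds a continuous convex function $f_k:\mathcal X\to[0,1]$.

Let $F=\frac1K\sum_k f_k$, with minimizer $x^\star$ and minimum $F^\star$. We use the standard broadcast (blackboard) model. Nodes write bits on a public board, whose contents determine who writes next and what the output is. Local computation is unrestricted. The cost is the worst-case total number of bits written. A protocol succeeds if its output $\hat x\in\mathcal X$ satisfies $F(\hat x)\le F^\star+\varepsilon$.

### 2.3 Log-concave Densities

All our densities are bounded and log-concave. Each is positive exactly on a bounded open convex set, which we call its support.

We use the following facts (Lovász & Vempala, 2007, Section 5). Linear images of log-concave distributions are log-concave. A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\mathbb P(Z\ge0)\ge1/e$ and $\mathbb P(|Z|>t)\le e^{1-t}$. The tail bound gives $\mathbb E|Z|^j\le e\,j!$. Consequently,
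$$\mathbb P(Z\ge 1/10)\ge 1/4,\qquad \mathbb E e^{tZ}\le e^{6t^2}\quad\text{for }|t|\le 1/2.\tag{1}$$

Define the *height* of a density $p$ and the *deficit* of a point $y$ by
$$M(p)=\ln\sup p,\qquad D_p(y)=M(p)-\ln p(y).$$

**Lemma 2.2.** Let $p$ have mean $x$ and covariance $V$, and let $y$ be in its support.

1. $\|y-x\|_{V^{-1}}\le D_p(y)+6d$.
2. The density $p'\propto\sqrt p$ satisfies $D_{p'}(y)=D_p(y)/2$ and $M(p')\ge M(p)-d$.

The proof is in Appendix A.

## 3 Adaptive Node-wise Quantization

We fix the following parameters and make no attempt to optimize the constants:
$$\Gamma=800,\qquad \beta=\frac1{120},\qquad R=18d,\qquad \nu=\frac{\beta}{4\Gamma R},$$
$$T=\left\lceil\frac{288(34\Gamma)^2d}{\beta}\right\rceil,\qquad \eta=\frac{48d}{T},\qquad J=\left\lceil\log\frac1\varepsilon\right\rceil,\qquad B=11J+9+\left\lceil\ln\frac1{\beta\varepsilon}\right\rceil,$$
$$m=\lceil36\ln(100BT)\rceil,\qquad K_0=\frac{6TmR^2}{\beta^2},\qquad K'=\max\{K,\sqrt{KK_0}\}.$$
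Thus $T=O(d)$, $B=O(\log(1/\varepsilon))$, $m=O(\lambda)$ and $K_0=O(d^3\lambda)$. Also, $6(34\Gamma)^2\eta\le\beta$.

### 3.1 General Framework

**Stored predictions:** Node $k$ privately stores an affine function $\ell_k\le f_k/K$ on $\mathcal X$. Let $\Lambda=\sum_k\ell_k$. The public state consists of a density $p$, an accuracy level $\Delta$, a matrix $P$, and estimates $s_k$ of the slopes $\nabla\ell_k$. Let $s=\sum_k s_k$.

**Prediction errors:** Let $x$ and $V$ be the mean and covariance of $p$. On affine functions, define the norm
$$\|a\|_p=|a(x)|+\|\nabla a\|_V.$$
Node $k$ computes the minimum-norm subgradient $g_k$ of $f_k/K$ at $x$ and sets
$$\tau_k(z)=f_k(x)/K+\langle g_k,z-x\rangle,\qquad a_k=\tau_k-\ell_k,\qquad u_k=\|a_k\|_p,\qquad b_k=a_k/u_k.$$
If $u_k=0$, set $b_k=0$. Write $A=\sum_k u_k$ for the total prediction error.

Both $\tau_k$ and $\ell_k$ lie below $f_k/K$, and $\tau_k$ is exact at $x$. Hence
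$$a_k(x)\ge0,\qquad \sum_k a_k(y)_+\le F(y)-\Lambda(y)\quad\text{for all }y\in\mathcal X.\tag{2}$$

**Quantization variance:** We quantize $a_k$ to $(n_k/\mu_k)a_k$, where the $n_k\sim\mathrm{Poisson}(\mu_k)$ are independent. This quantizer is unbiased, and its mean squared error in $\|\cdot\|_p$ is $u_k^2/\mu_k$. For a fixed total rate $\sum_k\mu_k$, the sum of these errors is minimized by $\mu_k\propto u_k$. We take
$$\mu_k=u_k/\theta,\qquad \theta=\Gamma\Delta/(2m),$$
so the quantized error is $\theta n_kb_k$.

**Remark 3.1.** This is the variance minimization of Nguyen et al. (2025), with nodes in place of layers. It does not bound $A$, which can be arbitrarily large for nonsmooth functions. The role of (2) is that its right-hand side does not depend on $A$.

### 3.2 Coding Protocols

**Test.** The nodes write $\lfloor Ku_k/(\Gamma\Delta)\rfloor$ in unary, in turn, and stop as soon as $K$ ones have been written. The round is *heavy* if this happens and *light* otherwise. The test costs at most $2K$ bits, and
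$$\text{heavy}\ \Rightarrow\ A\ge\Gamma\Delta,\qquad \text{light}\ \Rightarrow\ A<2\Gamma\Delta.\tag{3}$$

**Sampling.** The set $\{b:\|b\|_p=1,\ b(x)\ge0\}$ contains a $\nu$-net of size at most $(3/\nu)^{d+1}$ in the norm $\|\cdot\|_p$. Fix such a net publicly, and let $\hat b_k$ be a net point nearest to $b_k$. All nodes draw $n_k$. In turn, each writes $n_k$ copies of the index of $\hat b_k$, each preceded by a one, and then writes a zero. We call each copy an *atom*.

- In a heavy round, writing stops after $m$ atoms. The protocol aborts if there are fewer.
- In a light round, all atoms are written. The protocol aborts as soon as there are more than $8m$.

**Refresh.** Let $\zeta=\Delta/K'$. Node $k$ computes $w_k=P^{-1/2}(\nabla\ell_k-s_k)$. It rounds each coordinate, independently and without bias, to an adjacent multiple of $\zeta/\sqrt d$. It writes the resulting integers in an Elias code, which uses $O(\log(2+|j|))$ bits for the integer $j$. Denoting the rounded vector by $\hat w_k$, all nodes set $s_k\leftarrow s_k+P^{1/2}\hat w_k$.

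## 4 Quantized Center of Gravity

QCG treats a small prediction error as gradient noise and a large one as information about the location of the minimizer. Every update of $p$ includes normalization, and the protocol aborts if the support becomes empty.

---

**Algorithm 1: Quantized Center of Gravity (QCG)**

Initialize $p$ to be uniform on the interior of $\mathcal X$. Set $\Delta=1$, $P=0$, and $\ell_k=0$, $s_k=0$ for all $k$.

Run at most $B$ *phases*, each consisting of the following steps.

1. Set $p_0\leftarrow p$.

2. Run rounds. Each round starts with the test and then makes one update.
   - **Heavy round.** Sample atoms $\hat b^1,\dots,\hat b^m$ and set
   $$p(z)\leftarrow p(z)\exp\Big(-\frac1m\sum_{j=1}^m\hat b^j(z)_+\Big).$$
   - **Cut round** (light, with $\|s\|_V\ge30\Gamma\Delta$). Restrict $p$ to $\{z:\langle s,z-x\rangle<\|s\|_V/10\}$.
   - **Gradient round** (light, otherwise). Sample, form $\hat g=s+\theta\sum_kn_k\nabla\hat b_k$, and set
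   $$p(z)\leftarrow p(z)\exp\big(-\eta\langle\hat g,z-x\rangle/\Delta\big).$$

   After each round, go to step 4 if $M(p)\ge M(p_0)+2d$. Otherwise, go to step 3 if this phase has had $T$ gradient rounds. Otherwise, abort if it has had $2T$ rounds.

3. Index the gradient rounds of this phase by $t\in[T]$, and set $\Delta\leftarrow\Delta/2$.
   - If $\Delta\le\varepsilon$, output $\frac1T\sum_tx_t$ and stop.
   - Set $\ell_k\leftarrow\frac1T\sum_t\tau_{k,t}$ and $P\leftarrow P/4+\sum_tV_t^{-1}$.
   - Restrict $p$ to $\bigcap_t\{z:\|z-x_t\|_{V_t^{-1}}<R\}$ and run the refresh.

4. Set $p\leftarrow\sqrt p$.

---

All updates preserve log-concavity, and each $\ell_k$ remains a minorant of $f_k/K$.

**Remark 4.1.** By (1), every atom is at least $1/10$ on a quarter of the mass of $p$. By (2), the positive parts of the atoms are small on average at any point $y$ with $F(y)-\Lambda(y)\le\Delta$. A heavy round therefore tends to raise the density at $y$, even though only $m$ atoms are sent.

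## 5 Theoretical Guarantees

### 5.1 Node-wise Quantization Bounds

We first bound the code lengths and the refresh error. The proof is in Appendix B.

**Theorem 5.1 (Code-length and Error Bounds).** Every round costs $O(K+md\log(2d))$ bits, and every refresh costs $O(Kd\log(2+K_0/K))$ bits. Conditionally on the past, a refresh achieves
$$|\langle s-\nabla\Lambda,z-z'\rangle|\le\beta\Delta\quad\text{for all }z,z'\text{ in the support of }p\tag{4}$$
with probability at least $1-2de^{-2m}$.

### 5.2 Joint Communication and Convergence Bounds

Our main result is proved in Appendix C.

**Theorem 5.2 (Algorithm 1 for General Convex Functions).** Under Assumption 2.1, QCG succeeds with probability at least $9/10$. It runs $O(d\log(1/\varepsilon))$ rounds and writes at most
$$O\left(d\log\frac1\varepsilon\left[K\log\Big(2+\frac{d^3\lambda}{K}\Big)+d\lambda\log(2d)\right]\right)$$
bits. In particular, its cost is $O\big((Kd+d^2)\lambda^2\log(1/\varepsilon)\big)$.

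The lower bound uses the quadratic instances of Tsitsiklis & Luo (1987) and Korhonen & Alistarh (2021). Appendix D gives a standard information argument, which applies to broadcast protocols.

**Theorem 5.3 (Lower Bound).** Let $\mathcal X$ be the unit ball. A protocol that succeeds with probability at least $2/3$ on all inputs $f_k(x)=\|x-z_k\|_2^2/4$, $z_k\in\mathcal X$, has cost at least
$$K\left(\frac{2d}3\log\frac1{4K\sqrt\varepsilon}-1\right).$$

For $K\ge2$ and $\varepsilon\le(4K)^{-4}$, this is at least $Kd\log(1/\varepsilon)/12$. Combining the two theorems gives the following.

**Corollary 5.4 (Tight Complexity).** Let $K\ge2$ and $\varepsilon\le(4K)^{-4}$, and consider all functions satisfying Assumption 2.1 on the unit ball.

- If $K\ge d$, the randomized broadcast complexity is $Kd\log(1/\varepsilon)$ up to a factor $O(\lambda^2)$.
- If $K\ge d^3\lambda$, it is $\Theta(Kd\log(1/\varepsilon))$.

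**Remark 5.5.** The same bounds hold for every subclass that contains the quadratics of Theorem 5.3. In the second regime, the complexity therefore has **no dependence on the condition number**.

Theorem 5.2 also gives an exact result for discrete problems, proved in Appendix E.

**Corollary 5.6 (Submodular Minimization).** Suppose each node holds a submodular function $2^{[d]}\to\{0,\dots,W\}$. Then an exact minimizer of the sum can be found with probability at least $9/10$ using $O((Kd+d^2)\lambda^2\log(2KW))$ bits, where $\lambda$ is evaluated at $\varepsilon=1/(2KW)$.

## 6 Conclusion and Future Directions

Giving each node its own unbiased quantization rate, and using large prediction errors as cuts, reduces the cost of general convex minimization from $\tilde O(Kd^2)$ to $\tilde O(Kd+d^2)$ broadcast bits. This determines the high-accuracy complexity when the nodes are at least as numerous as the variables.

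The result has three limits.

- For $K<d$, our bound matches the classical two-node upper bound up to logarithmic factors, but we prove no matching lower bound.
- We do not improve on $\tilde O(Kd^2)$ in the point-to-point model, where each recipient of a message is charged separately.
- QCG uses exact moments and heights of log-concave densities and has large constants. We make no claim about its running time or practical performance.

It would also be interesting to treat sums of monotone operators, for which we know no analogue of (2).

## A Proof of Lemma 2.2

**Part 1.** Write $D=D_p(y)$ and $t=\|y-x\|_{V^{-1}}$. Choose an affine function $Z$ that has mean $0$ and variance $1$ under $p$ and satisfies $Z(y)=t$. By Chebyshev's inequality, $S=\{Z>-2\}$ has mass at least $3/4$. Log-concavity gives
$$p\big((z+y)/2\big)\ge\sqrt{p(z)p(y)}\ge e^{-D/2}p(z).$$
Thus $(S+y)/2$ has mass at least $\frac34\,2^{-d}e^{-D/2}$. On this set $Z>t/2-1$, so its mass is at most $e^{2-t/2}$. It follows that
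$$t\le D+2d\ln2+4+2\ln(4/3)\le D+6d.$$

**Part 2.** The identity for the deficit is immediate. Integrating $p((z+z_0)/2)\ge\sqrt{p(z)p(z_0)}$ over $z$ gives $2^d\ge\sqrt{p(z_0)}\int\sqrt p$ for every $z_0$. Hence
$$\sup p'=\frac{\sqrt{\sup p}}{\int\sqrt p}\ge2^{-d}\sup p.\qquad\blacksquare$$

## B Proof of the Code-length and Error Bounds

**Rounds.** The test and the terminating zeros use at most $3K$ bits. There are at most $8m+1$ atoms, each using $O(d\log(3/\nu))=O(d\log(2d))$ bits.

**Refresh length.** Let $\Delta$, $\zeta$ and $P$ have their values at the current refresh. Before $\ell_k$ was updated, the residual $\nabla\ell_k-s_k$ was zero if this is the first refresh. Otherwise, it had $P_{\rm old}^{-1}$-norm at most $2\zeta$, the previous resolution. Since $P\succeq P_{\rm old}/4$, its $P^{-1}$-norm is at most $4\zeta$.

The update adds $\frac1T\sum_t\nabla a_{k,t}$ to the residual, and $P^{-1}\preceq V_t$ for every $t$. The gradient rounds were light at level $2\Delta$, so (3) gives
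$$\sum_k\|w_k\|_2\le4K\zeta+\frac1T\sum_t\sum_ku_{k,t}\le4K\zeta+4\Gamma K'\zeta.$$
The absolute values of the integers sent by node $k$ sum to at most $d+d\|w_k\|_2/\zeta$. The average absolute value of all $Kd$ integers is therefore at most $5+4\Gamma K'/K$. By concavity of the logarithm, their total code length is $O(Kd\log(2+K_0/K))$.

**Refresh error.** For $z,z'$ in the support, we have $\|z-z'\|_P^2\le6R^2T$. This follows by induction: the support only shrinks, and step 3 gives the bound $\frac14\cdot6R^2T+4R^2T$.

After the refresh,
$$P^{-1/2}(s-\nabla\Lambda)=\sum_k(\hat w_k-w_k).$$
Each coordinate is a sum of $K$ independent centered variables, each confined to an interval of length $\zeta/\sqrt d$. By Hoeffding's inequality and a union bound, this vector has norm at most $\zeta\sqrt{Km}$, except with probability $2de^{-2m}$. In that case,
$$|\langle s-\nabla\Lambda,z-z'\rangle|\le\zeta\sqrt{Km}\,R\sqrt{6T}\le\Delta R\sqrt{6Tm/K_0}=\beta\Delta.\qquad\blacksquare$$

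## C Analysis of Algorithm 1

There are at most $2TB$ rounds and $J$ refreshes, so the cost in Theorem 5.2 follows from Theorem 5.1. It remains to prove that QCG succeeds.

Fix an interior point $y$ of $\mathcal X$ such that
$$\varepsilon_y:=F(y)-F^\star\le\beta\varepsilon.$$
Every round has $\Delta>\varepsilon$, and hence $\varepsilon_y\le\beta\Delta$. Call a round *regular* if, at its start,
$$F(y)-\Lambda(y)\le\Delta,\qquad\text{(4) holds},\qquad D_p(y)\le11d.$$
Both the regularity and the type of a round are determined before its Poisson variables are drawn. Expectations in Appendix C.1 are conditional on the past.

In a regular round, Lemma 2.2 gives $\|y-x\|_{V^{-1}}\le17d<R$. Thus every affine function $a$ satisfies
$$|a(y)|\le R\|a\|_p,\qquad |a(y)-a(x)|\le R\|a\|_p.\tag{5}$$

### C.1 One-round Inequalities

Let $p^+$ denote the density after a round that does not abort, and call $\ln p^+(y)-\ln p(y)$ the *gain* of the round.

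**Lemma C.1 (Heavy Rounds).** In a regular heavy round, the gain is at least $1/100-\xi$, where $\mathbb E e^{m\xi/R}\le1$.

*Proof.* Under $p$, an atom has the form $c+(1-c)Z$, where $c\in[0,1]$ and $Z$ is log-concave with mean $0$ and variance $1$. By (1), the atom is at least $1/10$ with probability at least $1/4$. By convexity of the exponential, the normalizing constant of the update is at most
$$\frac1m\sum_j\int p\,e^{-(\hat b^j)_+}\le1-\frac{1-e^{-1/10}}4\le e^{-1/50}.$$

Let $X=\frac1m\sum_kn_kb_k(y)_+$, where the sum includes the atoms that were not written. By (5), the gain is at least $1/50-X-\nu R$. Since $\nu R\le1/200$, the claimed bound on the gain holds with $\xi=X-1/200$.

By (2) and regularity, $\sum_k\mu_kb_k(y)_+\le\Delta/\theta=2m/\Gamma$. Also $b_k(y)_+\le R$. Using $e^t-1\le2t$ on $[0,1]$, we obtain
$$\ln\mathbb Ee^{mX/R}=\sum_k\mu_k\big(e^{b_k(y)_+/R}-1\big)\le\frac{4m}{\Gamma R}=\frac m{200R}.\qquad\blacksquare$$

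In a light round, the relations $\Lambda(y)\le F(y)$ and $\Lambda(x)=F(x)-\sum_ka_k(x)$ give
$$\Lambda(y)-\Lambda(x)\le\varepsilon_y+A\le(2\Gamma+\beta)\Delta.\tag{6}$$

**Lemma C.2 (Cut Rounds).** In a regular cut round, the gain is at least $1/100$.

*Proof.* By (4) and (6),
$$\langle s,y-x\rangle\le(2\Gamma+2\beta)\Delta<3\Gamma\Delta\le\|s\|_V/10.$$
So $y$ survives the cut. By (1), the cut removes mass at least $1/4$, and the gain is at least $\ln(4/3)$. ∎

For a gradient round, define
$$G=\sum_kg_k,\qquad r=\langle G,x-y\rangle,\qquad \rho=r+\varepsilon_y.$$
Convexity gives $\rho\ge F(x)-F^\star\ge0$.

**Lemma C.3 (Gradient Rounds).** In a regular gradient round, the gain is at least
$$\frac{\eta\rho}{2\Delta}-5\beta\eta-\xi,\qquad\text{where }\mathbb Ee^{m\xi/R}\le1.$$

*Proof.* We have $\|\hat g\|_V\le30\Gamma\Delta+8m\theta=34\Gamma\Delta$. By (1), the logarithm of the normalizing constant is at most $6(34\Gamma\eta)^2\le\beta\eta$. The gain is therefore at least
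$$\eta\langle\hat g,x-y\rangle/\Delta-\beta\eta.\tag{7}$$

Let $c_k=b_k(x)-b_k(y)$. Then $|c_k|\le R$ by (5), and $(-c_k)_+\le b_k(y)_+$ by (2). Moreover,
$$\sum_ku_kc_k=r+\Lambda(y)-\Lambda(x).$$
Using $|c|=c+2(-c)_+$ with (2) and (6), we obtain
$$\sum_ku_k|c_k|\le r+(2\Gamma+\beta+2)\Delta\le r+4\Gamma\Delta.\tag{8}$$

Set $\alpha=\beta/(4\Gamma)$ and
$$Q=-\sum_k(n_k-\mu_k)c_k-\alpha\sum_k\mu_k|c_k|.$$
Since $e^{-t}-1+t\le t^2$ for $|t|\le1$,
$$\ln\mathbb Ee^{\alpha Q/R}\le\sum_k\mu_k\left(\frac{\alpha^2c_k^2}{R^2}-\frac{\alpha^2|c_k|}{R}\right)\le0.\tag{9}$$

Replacing $s$ by $\nabla\Lambda$ changes $\langle\hat g,x-y\rangle$ by at most $\beta\Delta$, by (4). Replacing all $\hat b_k$ by $b_k$ changes it by at most $8m\theta\nu R=\beta\Delta$, by (5). Using $\theta\mu_k=u_k$ and (8),
$$\begin{aligned}
\langle\hat g,x-y\rangle&\ge r-2\beta\Delta-\alpha\sum_ku_k|c_k|-\theta Q\\
&\ge(1-\alpha)r-3\beta\Delta-\theta Q\\
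&\ge\rho/2-4\beta\Delta-\theta Q.
\end{aligned}$$
Substitute this into (7) and set $\xi=\eta\theta Q/\Delta$. Then $m\xi=\eta\Gamma Q/2$. Since $\eta\Gamma/2\le\alpha$, inequality (9) and Jensen's inequality give $\mathbb Ee^{m\xi/R}\le1$. ∎

**Lemma C.4 (Height Increments).** Every round satisfies $M(p^+)\le M(p)+d$.

*Proof.* In heavy and cut rounds, the multiplier of $p$ is at most $1$, and the normalizing constant is at least $1/e$. For heavy rounds, the latter follows from Jensen's inequality and $\int p\,(\hat b^j)_+\le\|\hat b^j\|_p=1$. For cut rounds, it follows from $\mathbb P(Z\le0)\ge1/e$.

In a gradient round, the normalizing constant is at least $1$ by Jensen's inequality. Since $34\Gamma\eta\le1/6$, Lemma 2.2 gives, for every $z$ in the support,
$$\ln p^+(z)\le M(p)-D_p(z)+\tfrac16\big(D_p(z)+6d\big)\le M(p)+d.\qquad\blacksquare$$

### C.2 Template Inequality

Set $\xi=0$ in cut rounds and in rounds that are not regular. Let $\mathcal E_y$ be the event that all of the following hold.

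1. No sampling step aborts.
2. Every refresh achieves (4).
3. Within every phase, all partial sums of the variables $\xi$ are at most $d$.

By (3), the total Poisson rate is at least $2m$ in heavy rounds and below $4m$ in light rounds. By Chernoff's bound, a sampling step aborts with probability at most $e^{-m/4}$.

Within a phase, $\exp(\frac mR\sum\xi)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, the third condition fails in that phase with probability at most $e^{-md/R}=e^{-m/18}$. Together with Theorem 5.1, this gives
$$\mathbb P(\mathcal E_y^c)\le B(2T+2d+1)e^{-m/36}\le0.04.\tag{10}$$

**Lemma C.5 (Phases).** On $\mathcal E_y$, the protocol never aborts, and any output is an $\varepsilon$-minimizer. Initially and after every completed phase,
$$F(y)-\Lambda(y)\le\Delta,\qquad\text{(4) holds},\qquad D_p(y)\le6d.\tag{11}$$
A completed phase that skips step 3 increases $M(p)$ by at least $d$. Any other completed phase decreases $M(p)$ by at most $10d$.

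*Proof.* The initialization satisfies (11). Assume that (11) holds at the start of a phase. Its first two conditions persist throughout step 2.

Suppose that all rounds of the phase so far are regular, and that $n$ of them are heavy or cut rounds. We sum Lemmas C.1–C.3 and use $5\beta\eta T=2d$. This gives the template inequality
$$\ln p(y)\ge\ln p_0(y)+\frac n{100}+\frac\eta{2\Delta}\sum_t\rho_t-3d,\tag{12}$$
where $t$ ranges over the gradient rounds so far. In particular,
$$\ln p(y)\ge M(p_0)-9d.\tag{13}$$

If $M(p)<M(p_0)+2d$, then (13) gives $D_p(y)\le11d$, so the next round is also regular. By induction, all rounds of the phase are regular. Whenever $M(p)<M(p_0)+2d$, inequality (12) also gives
$$\frac n{100}+\frac\eta{2\Delta}\sum_t\rho_t\le11d.\tag{14}$$
Thus $n\le1100d<T$, and the limit of $2T$ rounds causes no abort.

Suppose that step 3 is reached, and let $\Delta$ denote the level before halving. By (14) and $\eta T=48d$, the average $\bar\rho=\frac1T\sum_t\rho_t$ is at most $\Delta/2$. By convexity,
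$$F\Big(\frac1T\sum_tx_t\Big)-F^\star\le\bar\rho\le\Delta/2.$$
This proves the claim about the output. The new minorants satisfy
$$F(y)-\Lambda_{\rm new}(y)=\frac1T\sum_t\big(F(y)-F(x_t)+r_t\big)\le\bar\rho\le\Delta/2.$$
Each ellipsoid in step 3 contains $y$, by regularity. The restriction therefore keeps the support nonempty, does not decrease $p(y)$, and does not increase $D_p(y)$. The refresh then restores (4) at the new level.

By Lemma C.4, step 2 ends with $M(p)\le M(p_0)+3d$. Together with (13), this gives $D_p(y)\le12d$ just before step 4. Lemma 2.2 then gives $D_p(y)\le6d$ after step 4, so (11) is restored.

Finally, consider the height just before step 4. It is at least $M(p_0)+2d$ if step 3 was skipped. Otherwise, it is at least $\ln p(y)\ge M(p_0)-9d$. Step 4 lowers it by at most $d$. ∎

### C.3 Proof of Theorem 5.2

Let $U$ be uniform on the interior of $\mathcal X$ and independent of the protocol, and set
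$$Y=(1-\beta\varepsilon)x^\star+\beta\varepsilon U.$$
Then $Y$ is an interior point, and $F(Y)-F^\star\le\beta\varepsilon$ by convexity. It is uniformly distributed on a set of volume $v=(\beta\varepsilon)^d\operatorname{vol}(\mathcal X)$. By (10), $\mathbb P(\mathcal E_Y^c)\le0.04$.

On $\mathcal E_Y$, the protocol can fail only by completing all $B$ phases without an output. In that case, fewer than $J$ phases have executed step 3. The initial height is $-\ln\operatorname{vol}(\mathcal X)$. By Lemma C.5, the final density $p_{\rm end}$ therefore satisfies
$$\ln p_{\rm end}(Y)\ge-\ln\operatorname{vol}(\mathcal X)+(B-J)d-10Jd-6d\ge3-\ln v.$$

On every execution, let $p_{\rm end}$ denote the last density that was defined. It is independent of $Y$, so $\mathbb E\,p_{\rm end}(Y)\le1/v$. By Markov's inequality, $p_{\rm end}(Y)\ge e^3/v$ has probability at most $e^{-3}$. The total failure probability is at most $0.04+e^{-3}<1/10$. ∎

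## D Proof of the Lower Bound

Let $\delta=4K\sqrt\varepsilon$, and let $\mathcal Z$ be a maximal subset of the unit ball with pairwise distances greater than $\delta$. Balls of radius $\delta$ around its points cover the unit ball, so $|\mathcal Z|\ge\delta^{-d}$.

Draw $z_1,\dots,z_K$ independently and uniformly from $\mathcal Z$. By averaging, we can fix the random bits of the protocol so that it succeeds with probability at least $2/3$ over these inputs. Let $\Pi$ be its transcript.

With $\bar z=\frac1K\sum_kz_k$, we have $F(x)-F^\star=\|x-\bar z\|_2^2/4$. On success,
$$\Big\|K\hat x-\sum_{j\ne k}z_j-z_k\Big\|_2\le2K\sqrt\varepsilon=\delta/2.$$
Hence $\Pi$ and the other inputs $z_{-k}$ identify $z_k$ with probability at least $2/3$. Fano's inequality gives
$$H(z_k\mid\Pi,z_{-k})\le1+\tfrac13\log|\mathcal Z|.$$

The inputs that produce a given transcript form a product set. The $z_k$ are therefore independent conditionally on $\Pi$. The cost of the protocol is at least
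$$H(\Pi)=K\log|\mathcal Z|-\sum_kH(z_k\mid\Pi,z_{-k})\ge K\Big(\tfrac23\log|\mathcal Z|-1\Big).\qquad\blacksquare$$

## E Proof of Corollary 5.6

Let $h_k$ be the submodular function of node $k$. Its Lovász extension
$$\tilde h_k(x)=\int_0^1h_k(\{j:x_j>t\})\,dt$$
is continuous and convex on $[0,1]^d$ (Lovász, 1983), and takes values in $[0,W]$. The integral formula shows that $\sum_k\tilde h_k$ and $\sum_kh_k$ have the same minimum.

Apply Theorem 5.2 to $f_k=\tilde h_k/W$ with $\varepsilon=1/(2KW)$. On success, $\sum_k\tilde h_k(\hat x)$ is within $1/2$ of the minimum. This value is an average of the integer values of $\sum_kh_k$ on at most $d+1$ level sets of $\hat x$, so one of those sets is an exact minimizer. The nodes identify it by writing their values on these sets, which takes $O(Kd\log(2W))$ further bits. ∎
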